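\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Nul}{\mathcal N}
\newcommand{\Op}{\mathcal O}

\title{The Generic Rank of the Recovery Matrix\\ in Analytic Inverse Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segment of an optimal trajectory determines the $r$ weights of a cost up to scale when its recovery matrix has rank $r+n-1$, where $n$ is the state dimension. This article derives that rank condition from properties of the model and bounds the observation length it requires. The dynamics and features are analytic, and some cost in the span of the features has a controllable, nondegenerate optimal equilibrium. The results concern trajectories connected to this equilibrium and hold for almost all weights and boundary states. For one input and $n\ge2$, under a nonresonance condition at the equilibrium, a segment of length $l$ has rank exactly $\min\{l,r+n-1-\nu\}$. Here $\nu$ counts the null costs, which fixed-end data cannot reveal. For $m$ inputs, under nonresonance and a rank condition on two time steps, a segment of length $r+n-2m+1-\nu$ confines the weights, modulo null costs, to a space of dimension at most $m(m+1)/2$, however many features there are. Both this length and this dimension are attained. If the input directions are fixed and only one feature involves the input, a segment of length $r+n-m-\nu$ determines the weights up to scale and null costs without these two extra conditions.
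\end{abstract}

\section{Introduction}
Inverse optimal control (IOC) asks which cost is being minimized by an observed system \citep{kalman}. In most applications the cost is a linear combination of $r$ known features, and only part of a trajectory is recorded.

For this setting, \citet{jin} introduced the \emph{recovery matrix} $H(t,l)$ of a segment that starts at time $t$ and has length $l$. For a system with $n$ states and $m$ inputs, their main theorem recovers the weights up to scale provided that
\begin{equation}\label{rankcond}
\rank H(t,l)=r+n-1 .
\end{equation}
Counting rows shows that this needs $l\ge\lceil (r+n-1)/m\rceil$. They give no upper bound on $l$, and no condition on the model under which \eqref{rankcond} ever holds. The difficulty is that the observer cannot excite the system. Once the weights are fixed, a trajectory has only $2n$ free parameters, while $r$ is arbitrary, and conserved quantities may confine it to a set on which different costs look alike. This article uses the second variation of the cost to limit these ambiguities.

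\subsection{Related Work}
One line of work tests the observed data. \citet{molloy18} give a rank condition for complete trajectories, and \citet{molloy20} give one for online estimation with input constraints and an unknown horizon. \citet{liang} combine several segments. In these works, as in \citet{jin}, sufficient rank is a hypothesis. \citet{islam} ask which systems and trajectories meet such hypotheses. They give trajectory-dependent tests in continuous time and analyze them for second-order linear systems.

A second line studies the model. Identifiability criteria for linear-quadratic problems appear in \citet{zhang}, \citet{yu} and \citet{jinli}. \citet{jean} study when the optimal trajectories of a control-affine system determine a quadratic cost. Costs that telescope along every trajectory are a familiar obstruction \citep{ng,pauwels}, as are squares of conserved quantities \citep{rouot}. Condition \eqref{rankcond} also resembles the corank-one property that \citet{chitour} prove for singular trajectories of generic continuous-time systems. In the present article neither the dynamics nor the features are perturbed.

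For general analytic models with $r$ parameters, $2r+1$ generic experiments reveal all that can be identified \citep{sontag}. One experiment, however long, may reveal less \citep{ovchinnikov}. The bound on the number of segments obtained below depends only on $m$.

\subsection{Contributions}
We assume analytic dynamics and features, and a controllable, nondegenerate optimal equilibrium for one choice of weights (Assumption~\ref{a1}). The following statements hold on the family of trajectories connected to that equilibrium, for almost all weights and boundary states. The dimension of the space of null costs is denoted by $\nu$.
\begin{itemize}
\item[1)] For $m=1$ and $n\ge2$, under a nonresonance condition, \eqref{rankcond} holds if and only if $\nu=0$ and $l\ge r+n-1$. Thus the row count is the exact minimal observation length.
\item[2)] For any $m$, under nonresonance and a two-step rank condition, a segment of length $r+n-2m+1-\nu$ leaves at most $m(m+1)/2$ independent weight vectors modulo null costs. Moreover, $m(m+1)/2$ generic segments of this length are as informative as the entire connected family from which they are drawn.
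\item[3)] For any $m$, if the input directions are fixed and only one feature depends on the input, a segment of length $r+n-m-\nu$ determines the weights up to scale and null costs. The state features are arbitrary analytic functions.
\end{itemize}
Prescribed zero weights and free final states are special choices and are not covered in general. We show by example that the conclusions can fail for them.

Section~\ref{s:problem} sets up the problem. Section~\ref{s:rank} contains the main theorem, and Section~\ref{s:ioc} draws its consequences for IOC. Section~\ref{s:ex} gives examples and Section~\ref{s:end} concludes. The lemmas are proved in the appendices.

\subsection*{Notation}
A prime denotes transposition, and $\col$ stacks vectors. An interval $I=[a,b]$ consists of $|I|=b-a+1$ integer stages. The symbols $D$, $\nabla$ and $\nabla^2$, applied to functions of $(x,u)$, denote the Jacobian, gradient and Hessian. Analytic means real analytic. We use repeatedly that a nonzero analytic function on a connected manifold vanishes only on a closed set of measure zero.

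\section{Problem Formulation}\label{s:problem}
The dynamics and cost are
\[
x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^T\omega'\phi(x_k,u_k),
\]
where $f:\R^n\times\R^m\to\R^n$ and $\phi:\R^n\times\R^m\to\R^r$ are known and analytic, and $\omega\in\R^r$ is unknown. A trajectory is \emph{feasible} if it obeys the dynamics. Put $h(x,u;\omega,\lambda)=\omega'\phi(x,u)+\lambda'f(x,u)$. An \emph{extremal} of horizon $T$ consists of weights, states, inputs and costates such that
\begin{equation}\label{extremal}
x_{k+1}=f(x_k,u_k),\qquad \nabla h(x_k,u_k;\omega,\lambda_{k+1})=\col\{\lambda_k,0\},\qquad 0\le k\le T.
\end{equation}
The observer sees only a segment $(x_k,u_k)_{t\le k\le t+l}$, with $0\le t<t+l\le T$. As in \citet{jin}, $l$ is called its length.

Along a feasible trajectory, write $Df_k=[A_k\ \,B_k]$ and $D\phi_k$ for the Jacobians at stage $k$. A \emph{variation} on $I=[a,b]$ is a sequence $v_k=\col\{\delta x_k,\delta u_k\}$, $k\in I$, with $\delta x_{k+1}=Df_kv_k$. This relation also defines $\delta x_{b+1}$. Let $V_I$ be the space of variations, and put
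\[
V_I^0=\{v\in V_I:\delta x_a=\delta x_{b+1}=0\},\qquad \sigma_I(v)=\sum_{k\in I}D\phi_kv_k .
\]
The trajectory is \emph{controllable on $I$} if every $\delta x_{b+1}$ can be reached from $\delta x_a=0$.

\begin{definition}\label{d:null}
A vector $\eta\in\R^r$ is \emph{null} if $\eta'\sigma_I$ vanishes on $V_I^0$ for every interval $I$ and every feasible trajectory that is controllable on $I$. The null vectors form a subspace $\Nul$, of dimension $\nu$.
\end{definition}

For example, $\eta$ is null if $\eta'\phi(x,u)=g(f(x,u))-g(x)+c$ for a smooth function $g$ and a constant $c$. Near a controllable trajectory, the total of a null cost is constant among trajectories with the same end states. Adding it to $J$ therefore leaves the controllable local minimizers of every fixed-end problem unchanged. The goal is to recover $\omega$ up to scale and $\Nul$.

\begin{assumption}\label{a1}
For some weight vector $\bar\omega$ there is a constant extremal $(\bar x,\bar u,\bar\lambda)$, with $Df=[A\ \,B]$, at which:
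\begin{itemize}
\item[(a)] $A$ is invertible, $\rank B=m$, and $(A,B)$ is controllable;
\item[(b)] $h_{uu}-h_{ux}A^{-1}B$ is invertible;
\item[(c)] the second variation $\sum_{k\in I}v_k'\nabla^2h\,v_k$ is positive definite on $V_I^0$ for every $I$.
\end{itemize}
\end{assumption}

The vector $\bar\omega$ need not be the true weight vector. If $f(\bar x,\bar u)=\bar x$ and (a) holds, then (b) and (c) hold with $\bar\lambda=0$ as soon as $\|u-\bar u\|^2$ lies in the span of the features.

By (a) and (b), the matrix $\left[\begin{smallmatrix}A&B\\h_{ux}&h_{uu}\end{smallmatrix}\right]$ is invertible. It is the Jacobian for solving one step of \eqref{extremal} backward for $(x_k,u_k)$. Its transpose is the Jacobian for solving forward for $(\lambda_{k+1},u_k)$. Hence
\[
\Psi:(\omega,x_k,\lambda_k)\longmapsto(\omega,x_{k+1},\lambda_{k+1})
\]
is an analytic diffeomorphism near its fixed point $\bar z=(\bar\omega,\bar x,\bar\lambda)$.

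\begin{definition}
The extremals at which \eqref{extremal} has a Jacobian of full row rank form an analytic manifold of dimension $r+2n$. Its connected component through the constant extremal is denoted by $\M_T$. Near that extremal, $z=(\omega,x_0,\lambda_0)$ is a coordinate system on $\M_T$.
\end{definition}

Members of $\M_T$ need not be close to the equilibrium. The family contains every trajectory that can be deformed into it through controllable fixed-end minimizers with positive definite second variation, since these have a nonsingular Karush--Kuhn--Tucker matrix.

For a global example, let $f=a(x)+Bu$ with $\partial a/\partial x$ invertible everywhere. Let the costs have the form $u'R_\omega u+\psi_\omega(x)$, with $R_{\bar\omega}\succ0$. For $R_\omega\succ0$, the equations \eqref{extremal} can be solved forward explicitly. The extremals with $R_\omega\succ0$ are thus parametrized by a convex set of values of $z$, and all of them belong to $\M_T$.

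\section{The Generic Rank of the Recovery Matrix}\label{s:rank}
This section recalls the recovery matrix and states the main theorem. It then develops the properties from which the theorem follows.

\subsection{Definition and Main Theorem}
For a candidate weight vector $\eta$, consider the costate recursion and its residuals,
\begin{equation}\label{adjoint}
\col\{\mu_k,e_k\}=D\phi_k'\eta+Df_k'\mu_{k+1},\qquad \mu_k\in\R^n,\quad e_k\in\R^m .
\end{equation}

\begin{definition}[\citealp{jin}]
The recovery matrix $H(t,l)=[H_1\ \,H_2]\in\R^{ml\times(r+n)}$ is the matrix of the map $(\eta,\mu_{t+l+1})\mapsto\col\{e_t,\dots,e_{t+l-1}\}$.
\end{definition}

We call $\eta$ \emph{consistent} with the segment if $\col\{\eta,\mu\}\in\ker H(t,l)$ for some $\mu$. Multiplying \eqref{adjoint} by a variation on $I=[a,b]$ and summing gives
\begin{equation}\label{duality}
\eta'\sigma_I(v)+\mu_{b+1}'\delta x_{b+1}-\mu_a'\delta x_a=\sum_{k\in I}e_k'\delta u_k .
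\end{equation}
This identity and the multiplier rule for linear constraints show that
\begin{equation}\label{lagrange}
\eta'\sigma_I=0\text{ on }V_I^0\quad\Longleftrightarrow\quad\text{some solution of \eqref{adjoint} on $I$ has $e_k=0$ for all $k\in I$.}
\end{equation}
The block $H_2$ has rank $n$ exactly when $A_{t+l}$ is invertible and the trajectory is controllable on $[t,t+l-1]$. In that case every null vector is consistent, by \eqref{lagrange}. In particular, one feasible segment with $\rank H=r+n$, generated by any inputs, certifies that $\nu=0$.

The two identifiability statements of the theorem each use one further assumption.

\begin{assumption}\label{a2}
(a) (Nonresonance.) The multiplicative group generated by the eigenvalues of $D\Psi(\bar z)$ contains no root of unity other than $1$. (b) Some member of $\M_2$ has $\rank H(0,2)=2m$.
\end{assumption}

\begin{assumption}\label{a3}
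(Fixed input directions.) For all $(x,u)$, the columns of $\partial f/\partial u$ lie in the column space of $B$.
\end{assumption}

When $\bar\omega'\phi=\|u-\bar u\|^2$ and $\bar\lambda=0$, the matrix $D\Psi(\bar z)$ is block triangular in the order $(\omega,\lambda,x)$. Its diagonal blocks are the identity, $(A')^{-1}$ and $A$. Assumption~\ref{a2}(a) is then a condition on $A$ alone. It holds if the eigenvalues of $A$ are positive. It also holds for $A=e^{\varepsilon A_c}$, with any $A_c$, for all but countably many sampling periods $\varepsilon$.

Assumption~\ref{a2}(b) holds if $\rank[B\ \,AB]=2m$, as one sees from $H_2(0,2)$ at the equilibrium. It is therefore automatic when $m=1$ and $n\ge2$.

\begin{theorem}\label{main}
Let Assumption~\ref{a1} hold. There are integers $\rho(l)$ such that, for every $T$, almost every member of $\M_T$ satisfies
\[
\rank H(t,l)=\rho(l)\qquad\text{for all }0\le t<t+l\le T .
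\]
Put $l_*=r+n-2m+1-\nu$ if Assumption~\ref{a2}(b) holds, and $l_*=r+n-m-\nu$ otherwise.
\begin{itemize}
\item[(i)] There is an integer $d\ge1$ such that $\rho(l)=r+n-\nu-d$ for all $l\ge l_*$. For almost every member of $\M_T$, all segments with $l\ge l_*$ have the same space of consistent vectors. This space has dimension $\nu+d$ and contains $\R\omega\oplus\Nul$.
\item[(ii)] Under Assumption~\ref{a2}, $d\le m(m+1)/2$.
\item[(iii)] Under Assumption~\ref{a3}, $d$ is at most the number of features that depend on $u$.
\end{itemize}
\end{theorem}

\begin{remark}
The map from $\M_T$ to the data $(\omega,x_0,x_{T+1})$ is analytic between manifolds of equal dimension, so it preserves sets of measure zero. Thus, for almost all weights, initial states and goal states, the conclusions hold for \emph{every} solution in $\M_T$ of the fixed-end problem.

Free final states are covered when the features span the components of $f(x,u)-x$. Adding $c'(f-x)$ to the running cost and subtracting $c$ from all costates preserves $\M_T$ and leaves $H$ unchanged. The exceptional values of $(\omega,x_0,\lambda_{T+1})$ therefore form a set of measure zero whose sections at different $\lambda_{T+1}$ are translates of one another. The section at $\lambda_{T+1}=0$ has measure zero by Fubini's theorem.
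\end{remark}

\subsection{Properties of the Kernel}\label{s:prop}
Assumption~\ref{a1} is in force throughout this section. On any finite range of stages, extremals close to the equilibrium have invertible $A_k$. The solutions $\theta=(\eta,(\mu_k))$ of the costate recursion then form a space of dimension $r+n$. Let $K_I$ be the subspace on which $e_k=0$ for all $k\in I$. Thus $K_{[t,t+l-1]}$ is a copy of $\ker H(t,l)$. By \eqref{duality}, an element of $K_I$ is determined by its \emph{weight part} $\eta$ whenever the trajectory is controllable on $I$.

\begin{lemma}[Diminishing Increments Property]\label{l1}
The generic ranks $\rho(l)$ exist. With $\rho(0)=0$, one has $\rho(1)=m$, and $\rho(l+1)-\rho(l)$ is nonnegative and nonincreasing. Part (i) of Theorem~\ref{main} holds.
\end{lemma}
\begin{proof}See Appendix~\ref{p1}.\end{proof}

It remains to bound $d$, and this can be done near $\bar z$. Put
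\[
p=r+n,\qquad N=(mp)^m+4p .
\]
Choose a ball about $\bar z$ so small that, for each $z$ in it, the extremal through $z$ is defined on the stages $[-p,2N]$ and has the following properties there:
\begin{itemize}
\item $A_k$ and the matrix in Assumption~\ref{a1}(b) are invertible, and $\rank B_k=m$;
\item every interval of $n$ stages is controllable;
\item the second variation is positive definite on every $V_I^0$.
\end{itemize}
For each $k$, the triple $(\omega,x_k,\lambda_k)$ is then a local coordinate system. Let $\Op$ be the dense open subset of the ball on which $\dim K_I=r+n-\rho(|I|)$ for all intervals $I\subseteq[-p,2N-1]$. Only such intervals are used in connection with $\Op$.

On $\Op$, all $K_I$ with $|I|\ge p$ equal one space $K(z)$. It has dimension $\nu+d$, depends analytically on $z$, and contains $\theta^*=(\omega,(\lambda_k))$. For $\theta\in K(z)$ define
\[
Q_k^\theta=\nabla^2h(x_k,u_k;\eta,\mu_{k+1}),\qquad Q_I^\theta(v,w)=\sum_{k\in I}v_k'Q_k^\theta w_k .
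\]
A superscript $*$ stands for $\theta^*$.

Every tangent vector $\delta z$ induces a variation of the extremal. Let $W_I\subseteq V_I$ be the space of variations obtained in this way. Let
\[
Y_I=\{w\in V_I^0:\sigma_I(w)=0\}
\]
be the space of variations that change neither the end states nor the feature totals.

\begin{lemma}[Orthogonality Property]\label{l2}
For $z\in\Op$, one has $\dim Y_I=m|I|-\rho(|I|)$ and $V_I=W_I\oplus Y_I$. For every $\theta\in K(z)$ there is an operator $X$ on $Y_I$, self-adjoint for the inner product $Q_I^*$, such that
\begin{equation}\label{X}
Q_I^\theta(v,w)=Q_I^*(v,Xw)\qquad\text{for all }v\in V_I,\ w\in Y_I .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{p2}.\end{proof}

Since $v$ in \eqref{X} has free end states, it can be chosen to overlap $w$ at a single stage. This reduces $X$ to matrices of size $m$. Put
\[
E_k=\begin{bmatrix}-A_k^{-1}B_k\\ \mathrm I_m\end{bmatrix},\qquad
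\Gamma_k^\theta=[\,0\ \ \mathrm I_m\,]\,Q_k^\theta E_k,\qquad
C_k^\theta=(\Gamma_k^*)^{-1}\Gamma_k^\theta .
\]
The columns of $E_k$ span $\ker Df_k$, and $\Gamma_k^\theta$ is $h_{uu}-h_{ux}A_k^{-1}B_k$ evaluated with the weights and costates of $\theta$. Let
\[
K^0(z)=\{\theta\in K(z):\Gamma_k^\theta=0\text{ for }0\le k\le N\}.
\]

\begin{lemma}[Symmetry Property]\label{l3}
Let $z\in\Op$ and $0\le k\le N$.
\begin{itemize}
\item[(a)] There is an inner product on $\R^m$ for which all $C_k^\theta$, $\theta\in K(z)$, are self-adjoint.
\item[(b)] For $\theta\in K(z)$, every eigenvalue of $C_k^\theta$ is an eigenvalue of some $C_j^\theta$ with $-p\le j\le-1$.
\item[(c)] For $\theta\in K^0(z)$, the form $Q^\theta_{[0,N]}$ vanishes on $V_{[0,N]}\times Y_{[0,N]}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{p3}.\end{proof}

Part (b) still allows the eigenvalues to change periodically along a trajectory. Nonresonance is used only in the next lemma.

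\begin{lemma}[Time Invariance Property]\label{l4}
Let Assumption~\ref{a2}(a) hold, $z\in\Op$ and $\theta\in K(z)$. Then $\tr\big((C_k^\theta)^2\big)$ is the same for all $0\le k\le N$. Hence $\theta\in K^0(z)$ as soon as $\Gamma_k^\theta=0$ for one such $k$.
\end{lemma}
\begin{proof}See Appendix~\ref{p4}.\end{proof}

The last lemma compares the kernels of neighboring trajectories. The symbol $\delta$ denotes the derivative along a tangent vector $\delta z$.

\begin{lemma}[Differentiation Property]\label{l5}
Let $\theta(z)\in K^0(z)$ depend analytically on $z$ in a nonempty open subset of $\Op$, and let $\eta(z)$ be its weight part.
\begin{itemize}
\item[(a)] For every $\delta z$, the vector $\delta\eta$ is the weight part of an element $\dot\theta\in K(z)$, which is linear in $\delta z$.
\item[(b)] If $\delta x_k=0$ and $\delta u_k=0$ for some $0\le k\le p$, then $\Gamma_k^{\dot\theta}=0$.
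\item[(c)] If $\eta(z)$ is constant, then it is null.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{p5}.\end{proof}

\subsection{Proof of the Main Theorem}
Part (i) is in Lemma~\ref{l1}. The other two parts rest on the following observation.

Let $L(z)\subseteq K^0(z)$ be an analytic family of subspaces of constant dimension on a nonempty open set. Suppose that $\dot\theta\in L(z)$ for every local analytic section $\theta$ of $L$ and every $\delta z$. Then
\begin{equation}\label{closed}
\dim L(z)\le\nu .
\end{equation}
To see this, write the weight parts of a local basis of $L$ as the columns of a matrix. These columns are independent, so the basis can be normalized locally to make a fixed square submatrix the identity. The derivative of each column lies in the column span and vanishes in the rows of that submatrix. It is therefore zero. The columns are locally constant, and they are null by Lemma~\ref{l5}(c).

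\medskip\noindent\emph{Part (ii).}
Let $Z_k$ be the space of tangent vectors with $\delta x_k=0$ and $\delta u_k=0$. We claim that $Z_0,\dots,Z_{n+1}$ span the tangent space at each point of $\Op$.

Let $\alpha$ be a linear functional that vanishes on all of them. Then $\alpha(\delta z)=c_k'v_k$ for some vectors $c_0,\dots,c_{n+1}$, where $v$ is the induced variation. Assumption~\ref{a2}(b) gives $\rho(2)=2m$, so $W_{[k,k+1]}=V_{[k,k+1]}$ by Lemma~\ref{l2}. Thus $c_k'v_k=c_{k+1}'v_{k+1}$ for every variation on $[k,k+1]$, for $0\le k\le n$. Since $v_k$ and $\delta u_{k+1}$ are free, we get
\[
c_{k+1}=\col\{a_{k+1},0\},\qquad c_k=Df_k'a_{k+1}
\]
for some $a_{k+1}\in\R^n$. Hence $a_k=A_k'a_{k+1}$ and $B_k'a_{k+1}=0$ for $1\le k\le n$. Controllability on $[1,n]$ gives $a_{n+1}=0$, so $\alpha=0$. This proves the claim.

The space $K^0(z)$ is the kernel of an analytic matrix. It therefore has constant dimension and depends analytically on $z$ in some open set. Let $\theta$ be a section of it there. If $\delta z\in Z_k$ with $0\le k\le n+1\le p$, then $\Gamma_k^{\dot\theta}=0$ by Lemma~\ref{l5}(b), and $\dot\theta\in K^0(z)$ by Lemma~\ref{l4}. By the claim and linearity, $\dot\theta\in K^0(z)$ for every $\delta z$. Now \eqref{closed} gives $\dim K^0(z)\le\nu$.

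The linear map $\theta\mapsto C_0^\theta$ on $K(z)$ has kernel $K^0(z)$ by Lemma~\ref{l4}. Its image has dimension at most $m(m+1)/2$ by Lemma~\ref{l3}(a). Therefore $\nu+d\le\nu+m(m+1)/2$.

\medskip\noindent\emph{Part (iii).}
Suppose that $r_u$ features depend on $u$. Let $L(z)$ consist of the elements of $K(z)$ that give these features zero weight, and work on an open set where its dimension is constant. For $\theta\in L(z)$, the equation $e_k=0$ reads $B_k'\mu_{k+1}=0$. By Assumption~\ref{a3} and $\rank B_k=m$, it follows that $\mu_{k+1}'\,\partial f/\partial u$ vanishes for all $(x,u)$. So $h(x,u;\eta,\mu_{k+1})$ does not depend on $u$, and $\Gamma_k^\theta=0$. Thus $L(z)\subseteq K^0(z)$.

For a section of $L$, the derivative $\delta\eta$ also gives the $r_u$ features zero weight. Hence $\dot\theta\in L(z)$ by Lemma~\ref{l5}(a). By \eqref{closed}, $\nu+d\le\dim L(z)+r_u\le\nu+r_u$. \qed

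\subsection{Relationship with Prior Work}
Theorem 1 of \citet{jin} and Theorem 2 of \citet{molloy20} recover the weights from a rank condition on the data. Theorem~\ref{main} supplies a lower bound on the rank from properties of the model. Those earlier theorems remain applicable to individual trajectories that fall outside our assumptions.

Several tools used here are standard. Lemma~\ref{l1} adapts the rank stabilization argument of observability theory. Differentiating a family of tangency conditions, as in Lemma~\ref{l2}, is in the spirit of Terracini's lemma on secant varieties. Assumption~\ref{a2}(a) says that $D\Psi(\bar z)$ is \emph{neat} in the sense of \citet{borel}, and the leading-term computation in Lemma~\ref{l4} is the usual resonance argument for first integrals. The new content is the pair of bounds (ii) and (iii), and the reduction to $m\times m$ matrices that yields them.

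\section{Consequences for IOC}\label{s:ioc}
\subsection{IOC from One Segment}
\begin{corollary}[Single Input]\label{c1}
Let $m=1$ and $n\ge2$, and let Assumptions~\ref{a1} and \ref{a2}(a) hold. For almost every member of $\M_T$ and all its segments,
\[
\rank H(t,l)=\min\{l,\ r+n-1-\nu\}.
\]
Each of these segments with $l\ge r+n-1-\nu$ determines $\omega$ up to scale and $\Nul$. Condition \eqref{rankcond} holds if and only if $\nu=0$ and $l\ge r+n-1$.
\end{corollary}
\begin{proof}
Assumption~\ref{a2}(b) is automatic, so $d=1$ by Theorem~\ref{main}(ii). By Lemma~\ref{l1}, the increments of $\rho$ equal $1$ until they become $0$.
\end{proof}

\begin{corollary}[One Input Feature]\label{c2}
Let Assumptions~\ref{a1} and \ref{a3} hold, and let exactly one feature depend on $u$. For almost every member of $\M_T$, every segment with $l\ge l_*$ determines $\omega$ up to scale and $\Nul$. If $\nu=0$, these segments satisfy \eqref{rankcond}.
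\end{corollary}
\begin{proof}
Theorem~\ref{main}(iii) gives $d=1$.
\end{proof}

In either case, when $\nu=0$, the incremental method of \citet{jin} with exact rank tests stops at a length of at most $l_*$, from every starting time $t\le T-l_*$.

\subsection{IOC from Several Segments}
When $d>1$, the ambiguity may depend on the trajectory. Theorem~\ref{main}(ii), combined with the usual dimension argument for repeated experiments \citep[cf.][]{sontag,ovchinnikov}, bounds the number of trajectories worth observing.

\begin{corollary}[Several Inputs]\label{c3}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $T\ge l_*$ and $q=m(m+1)/2$. For almost every $\omega$, the members of $\M_T$ with weights $\omega$ form an analytic manifold, and each connected component $\mathcal Z$ of it has the following property. Take almost any $q$-tuple in $\mathcal Z^q$, and one segment of length at least $l_*$ from each entry. A vector is consistent with these $q$ segments if and only if it is consistent with almost every whole trajectory in $\mathcal Z$.
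\end{corollary}
\begin{proof}
Call a member $\gamma$ of $\M_T$ good if Theorem~\ref{main}(i) holds for it and $\rank H_2(0,T)=n$. Almost every member is good (Appendix~\ref{p1}). By the theorems of Sard and Fubini, for almost every $\omega$ the fiber is a manifold and almost every member of it is good.

Let $S(\gamma)$ be the space of consistent vectors of a good $\gamma$. Then $\eta\in S(\gamma)$ exactly when all minors of order $n+1$ of $[H_1(0,T)\eta\ \ H_2(0,T)]$ vanish. These minors are analytic on $\mathcal Z$. Hence a given $\eta$ belongs to $S(\gamma)$ either for all good $\gamma$ or for almost none. The vectors of the first kind form a subspace $S$ of dimension at least $\nu+1$.

If $S(\gamma_1)\cap\dots\cap S(\gamma_j)\ne S$, then almost every $\gamma_{j+1}$ lowers the dimension of the intersection. Since $\dim S(\gamma_1)\le\nu+q$, Fubini's theorem shows that the intersection equals $S$ for almost every $q$-tuple.
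\end{proof}

\section{Examples}\label{s:ex}
In each example Assumption~\ref{a1} holds with $\bar\omega'\phi=\|u\|^2$, $\bar u=0$ and $\bar\lambda=0$.

\subsection{A Pendulum and a Robot Arm}
Consider $y_{k+1}=y_k+\varepsilon s_k$ and $s_{k+1}=s_k+\varepsilon(\sin y_k+u_k)$, with $0<\varepsilon<1$. At the upright position $y=s=0$, the pair $(A,B)$ is controllable and $A$ has the positive eigenvalues $1\pm\varepsilon$. Corollary~\ref{c1} applies to every analytic feature set whose span contains $u^2$, and gives the length $r+1-\nu$. If one feature is $u^2$ and the others depend only on the state, then $\M_T$ contains every extremal with a positive weight on $u^2$.

The two-link arm of \citet{jin} has $n=4$ and $m=2$. At its upright position the continuous-time linearization has real eigenvalues, so a sufficiently small Euler step makes those of $A$ positive. Also $\rank[B\ \,AB]=4$, and the torques enter only the two velocity equations. Assumptions~\ref{a1}--\ref{a3} thus hold for every analytic feature set whose span contains $\|u\|^2$. Corollary~\ref{c3} applies with three segments of length $r+1-\nu$. If $\|u\|^2$ is the only torque feature, Corollary~\ref{c2} applies with one.

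\subsection{Sharpness of the Bounds}
Take $y_{k+1}=y_k+s_k$ and $s_{k+1}=s_k+u_k$, with $y,s,u\in\R^m$. Then $n=2m$, and Assumptions~\ref{a2} and \ref{a3} hold. The interior positions $y_k$ can be varied freely, and $u_k=y_{k+2}-2y_{k+1}+y_k$. If $u'Ru+\psi(y)$ is null, with $R$ symmetric, then differentiating its total in $y_k$ and $y_{k+2}$ gives $R=0$, after which $\psi$ must be constant. So $\nu=0$ in both cases below.

\emph{The dimension $m(m+1)/2$.} Use the features $u^iu^j$, $i\le j$, where superscripts index components. For every $R\succ0$, the extremal inputs are exactly the affine functions of $k$. Every weight vector is then consistent with them, and $d=m(m+1)/2$.

\emph{The length $l_*$.} Use $\|u\|^2$ and the powers $2,\dots,r$ of the first component of $y$. By Corollary~\ref{c2}, the final rank is $r+2m-1$. Near the equilibrium, each of the last $m-1$ components of $e_k$ is affine in $k$, so it contributes at most two independent rows. Hence $\rho(l)\le l+2(m-1)$, and \eqref{rankcond} needs $l\ge r+1=l_*$.

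\subsection{Role of the Hypotheses}
In the first two examples the features are the powers $u^2,\dots,u^{r+1}$ of a scalar input. Two inputs at different times have the same effect on the final state. A null cost $\chi(u)$ therefore has $\chi(a+c)+\chi(b-c)$ independent of $c$. So $\chi$ is affine, and $\nu=0$.

\emph{Nonresonance.} Let $x_{k+1}=Ax_k+Bu_k$, where $A$ is the plane rotation by $\pi/2$ and $B=\col\{1,0\}$. Near the equilibrium, the costates, inputs and residuals have period four. Thus $\rho(l)\le4$, and the conclusion of Corollary~\ref{c1} fails for $r\ge4$.

\emph{The two-step condition.} For the scalar system $x_{k+1}=x_k+u_k$, Assumption~\ref{a2}(a) holds. Extremal inputs near the equilibrium are constant, so $\rho(l)=1$ for all $l\ge1$, and $d=r$.

\emph{Exceptional weights.} Take the scalar double integrator, with features spanning the polynomials of degree at most four in $(s,u)$, and let the true cost be $u^2$. On each extremal, $u_{k+1}-u_k$ is a constant $b$, and $g=u^2-bu-2bs-c$ vanishes along it for a suitable constant $c$. Then $g^2$ is consistent with every segment, with zero costates \citep[cf.][]{rouot}. It is not a multiple of $u^2$ plus a null cost, because its total grows quartically along fixed-end variations. Thus ``almost all weights'' cannot be replaced by ``all weights'', and candidate features of zero weight can destroy identifiability.

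\emph{Free final states.} With features $u^2,u^4$, positive weights and no terminal constraint, the optimal input is zero on a finite or infinite horizon. Then $H_1=0$, and every weight vector is consistent.

\section{Conclusions}\label{s:end}
For analytic models with a controllable, nondegenerate optimal equilibrium, the recovery matrix of a generic trajectory connected to that equilibrium reaches its final rank within an explicit number of steps. Under nonresonance and a two-step rank condition, the remaining ambiguity beyond null costs is bounded in terms of the number of inputs alone. For one input this gives the exact minimal observation length. The results concern exact data. We have not bounded the sensitivity to noise, nor classified the multi-input models with $d>1$.

\appendix
\section{Proof of Lemma~\ref{l1}}\label{p1}
The minors of $H(t,l)$ are analytic on the connected manifold $\M_T$. Its maximal rank is therefore attained almost everywhere, and equals its maximal rank in any neighborhood of the equilibrium. Near $\bar z$, the matrix $H(t,l)$ is the composition of $H(0,l)$ with the local diffeomorphism $\Psi^t$. So this rank depends neither on $t$ nor on $T$. This defines $\rho(l)$. At the equilibrium $H_2(0,1)=B'A'$, whence $\rho(1)=m$.

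At a generic point near $\bar z$, let $R_I$ be the span of the components of $e_k$, $k\in I$, regarded as linear functionals of $\theta$. Then $\dim R_I=\rho(|I|)$, so $\rho$ is nondecreasing. Moreover,
\[
R_{[0,l-1]}+R_{[1,l]}=R_{[0,l]},\qquad R_{[0,l-1]}\cap R_{[1,l]}\supseteq R_{[1,l-1]} .
\]
Taking dimensions gives $\rho(l+1)+\rho(l-1)\le2\rho(l)$.

Next, $\bar\omega\notin\Nul$. Otherwise its total cost would be locally constant on the manifold of trajectories on $I=[0,n]$ with both end states equal to $\bar x$. Its second variation would vanish on $V_I^0\neq\{0\}$, contrary to Assumption~\ref{a1}(c). So $\Nul$ is a proper subspace, and $\omega\notin\Nul$ almost everywhere on $\M_T$.

For $l\ge n$ and $z$ near $\bar z$, both $\omega$ and all null vectors are consistent. Hence $\rho(l)\le r+n-\nu-1$ for these $l$, and by monotonicity for all $l$. Let $l_0$ be the last index with $\rho(l_0)>\rho(l_0-1)$, and define $d\ge1$ by $\rho(l_0)=r+n-\nu-d$. All increments up to $l_0$ are positive, so
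\[
m+(l_0-1)\le r+n-\nu-1 .
\]
Under Assumption~\ref{a2}(b), the left side can be replaced by $2m+(l_0-2)$. In both cases $l_0\le l_*$.

Finally, let $l\ge l_*$. At generic points near $\bar z$, the space $K_{[t,t+l-1]}$ equals $K_I$ for a longer, controllable interval $I$. It therefore has no nonzero element with $\eta=0$, which means that $\rank H_2(t,l)=n$. By analyticity this holds almost everywhere on $\M_T$. The consistent vectors then form a space of dimension $\nu+d$ that contains $\omega$ and $\Nul$. This space contains the corresponding space of the whole trajectory, which has the same dimension. The two are equal. \qed

\section{Proof of Lemma~\ref{l2}}\label{p2}
Let $I=[a,b]$. By \eqref{duality}, a variation with $\delta x_a=0$ belongs to $Y_I$ exactly when $\sum_{k\in I}e_k'\delta u_k=0$ for every solution of the costate recursion. Thus $Y_I$ is isomorphic to the left kernel of $H(a,|I|)$, which gives its dimension.

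Extend $\theta\in K(z)$ to a local analytic section of $K$. Differentiating \eqref{adjoint}, with $e_k=0$, along a tangent vector that induces $v\in W_I$ gives
\begin{equation}\label{diff}
Q_k^\theta v_k+D\phi_k'\,\delta\eta+Df_k'\,\delta\mu_{k+1}=\col\{\delta\mu_k,0\}.
\end{equation}
Multiply by $w_k'$, for $w\in Y_I$, and sum over $I$. The costate terms telescope to zero, and $\sigma_I(w)=0$. Hence
\begin{equation}\label{orth}
Q_I^\theta(v,w)=0\qquad\text{for all }\theta\in K(z),\ v\in W_I,\ w\in Y_I .
\end{equation}

Conversely, let $v\in V_I$ satisfy $Q_I^*(v,w)=0$ for all $w\in Y_I$. The functional $w\mapsto\sum_{k\in I}v_k'Q_k^*w_k$ is then a linear combination of the constraints that define $Y_I$. So there are multipliers $\delta\omega$ and $\delta\lambda_a,\dots,\delta\lambda_{b+1}$ with
\[
Q_k^*v_k+D\phi_k'\,\delta\omega+Df_k'\,\delta\lambda_{k+1}=\col\{\delta\lambda_k,0\},\qquad k\in I .
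\]
Together with the linearized dynamics, this is the linearization of \eqref{extremal} on $I$. Since $A_k$ and $\Gamma_k^*$ are invertible, its solution is determined by $(\delta\omega,\delta x_a,\delta\lambda_a)$. The tangent vector with these coordinates therefore induces $v$, and $v\in W_I$.

Thus $W_I$ is the $Q_I^*$-orthogonal complement of $Y_I$. As $Q_I^*$ is positive definite on $Y_I$, we obtain $V_I=W_I\oplus Y_I$. Define $X$ by requiring \eqref{X} for $v,w\in Y_I$. It is self-adjoint because $Q_I^\theta$ is symmetric. For $v\in W_I$, both sides of \eqref{X} vanish by \eqref{orth}. So \eqref{X} holds for all $v\in V_I$. \qed

\section{Proof of Lemma~\ref{l3}}\label{p3}
We begin with an observation valid on any interval $I$. Let $Xw=\tau w$ with $0\neq w\in Y_I$, and let $j$ be the first stage with $w_j\ne0$. Then $w_j=\col\{0,c\}$ with $c\ne0$. Given $\beta\in\R^m$, take the variation with $v_j=E_j\beta$ and $v_i=0$ for $i>j$, extended to earlier stages using the invertibility of the $A_i$. Only stage $j$ contributes to \eqref{X}, which gives $c'(\Gamma_j^\theta-\tau\Gamma_j^*)\beta=0$. Since $\beta$ is arbitrary,
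\begin{equation}\label{first}
\tau\text{ is an eigenvalue of }C_j^\theta .
\end{equation}

(a) Take $I=[k-p,k]$. For $w\in Y_I$, let $\pi w\in\R^m$ be its input at stage $k$. The final state of $w$ vanishes, so $w_k=E_k\pi w$. Hence $\ker\pi$ is $Y_{[k-p,k-1]}$, extended by zero. Since $\rho(p+1)=\rho(p)$, Lemma~\ref{l2} shows that $\ker\pi$ has codimension $m$. So $\pi$ is onto.

Apply \eqref{X} to the variation that vanishes before stage $k$ and has $v_k=\col\{0,c\}$. This gives $c'\Gamma_k^\theta\pi w=c'\Gamma_k^*\pi Xw$ for every $c$, that is,
\[
\pi X=C_k^\theta\,\pi .
\]
Thus $\ker\pi$ is invariant under $X$. By self-adjointness, so is its orthogonal complement in $Y_I$. The map $\pi$ identifies this complement with $\R^m$ and carries $X$ to $C_k^\theta$. The inner product transported to $\R^m$ does not depend on $\theta$, which proves (a).

(b) By the same identification, an eigenvalue $\tau$ of $C_k^\theta$ belongs to an eigenvector $w$ of $X$ with $\pi w\neq0$. The state of $w$ at stage $k$ is $-A_k^{-1}B_k\pi w\ne0$, so its first nonzero stage $j$ lies in $[k-p,k-1]$. By \eqref{first}, $\tau$ is an eigenvalue of $C_j^\theta$. Repeat the argument until the index is negative.

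(c) Take $I=[0,N]$. If $\theta\in K^0(z)$, then \eqref{first} shows that every eigenvalue of $X$ is zero. As $X$ is self-adjoint, $X=0$, and \eqref{X} gives the assertion. \qed

\section{Proof of Lemma~\ref{l4}}\label{p4}
\emph{Step 1: periodic functions are invariant.} Let $F$ be a quotient of analytic germs at $\bar z$ with $F\circ\Psi^s=F$ for some $s\ge1$. We show that $F\circ\Psi=F$. For each $s$th root of unity $\zeta$, put
\[
F^\zeta=\frac1s\sum_{j=0}^{s-1}\zeta^{-j}F\circ\Psi^j .
\]
Then $F=\sum_\zeta F^\zeta$ and $F^\zeta\circ\Psi=\zeta F^\zeta$. Suppose that $F^\zeta=G_1/G_2\ne0$, where $G_1$ and $G_2$ are power series with complex coefficients. Then
\begin{equation}\label{eigen}
(G_1\circ\Psi)\,G_2=\zeta\,G_1\,(G_2\circ\Psi).
\end{equation}
Choose complex linear coordinates $y$ centered at $\bar z$ in which the linear part of $y_i\circ\Psi$ is $\kappa_iy_i$ plus a combination of the $y_j$ with $j>i$. The $\kappa_i$ are the eigenvalues of $D\Psi(\bar z)$ and are nonzero.

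Define the leading term of a nonzero series as its lexicographically greatest term of least total degree, with $y_1>y_2>\cdots$. Leading terms multiply. If $G$ has leading term $cy^\alpha$, then $G\circ\Psi$ has leading term $c\kappa^\alpha y^\alpha$. Comparing leading terms in \eqref{eigen} gives $\zeta=\kappa^{\alpha_1-\alpha_2}$, where $\alpha_i$ is the leading exponent of $G_i$. By Assumption~\ref{a2}(a), $\zeta=1$. Hence $F=F^1$ is invariant.

\medskip\noindent\emph{Step 2: the traces are periodic.} At one point of $\Op$, choose a set $S$ of $\nu+d$ coordinates of $\R^r$ such that $\theta\mapsto\eta_S$ is an isomorphism on $K(z)$. The $\rho(p)$ columns of $H(0,p)$ outside $S$ are independent there. Choose a maximal minor $\Delta_0$ of these columns that is nonzero at that point. Let $\Delta_k$ be the same minor of $H(k,p)$. Near $\bar z$ we have $\Delta_k=\Delta_0\circ\Psi^k$, so $\Delta_0,\dots,\Delta_N$ are all nonzero on a dense open subset $\Op'$ of $\Op$.

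Fix $a\in\R^S$. For $z\in\Op'$, let $\theta_a(z)\in K(z)$ be the element with $\eta_S=a$, and put
\[
F_k(z)=\tr\big((C_k^{\theta_a(z)})^2\big),\qquad 0\le k\le N .
\]
Since $K(z)=K_{[k,k+p-1]}$, Cramer's rule computes $\theta_a(z)$ from $H(k,p)$, with denominator $\Delta_k$. The resulting formula for $F_k$ is the formula for $F_0$ with all stages shifted by $k$. Thus each $F_k$ is a quotient of functions analytic on the ball, and $F_k=F_0\circ\Psi^k$ as germs at $\bar z$.

For fixed $z\in\Op'$, Lemma~\ref{l3}(b) places the eigenvalues of all these matrices in one set of at most $mp$ numbers. So $F_0(z),\dots,F_N(z)$ take at most $(mp)^m<N+1$ values, and $\prod_{j<k}(F_j-F_k)$ vanishes on $\Op'$. The analytic functions on a ball form an integral domain, so $F_j=F_k$ identically for some $j<k$. Hence $F_0\circ\Psi^{k-j}=F_0$, and by Step 1 all the $F_k$ coincide.

As $a$ is arbitrary, the first assertion holds on $\Op'$, and by continuity of $K(z)$ on $\Op$. By Lemma~\ref{l3}(a), $\tr\big((C_k^\theta)^2\big)$ vanishes only if $C_k^\theta=0$. This gives the second assertion. \qed

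\section{Proof of Lemma~\ref{l5}}\label{p5}
\emph{Step 1: the second variation depends only on the end states.} Let $I\subseteq[0,p+n]$. We claim that
\begin{equation}\label{flat}
Q_I^\theta(v,w)=0\qquad\text{for all }v\in V_I,\ w\in V_I^0 .
\end{equation}
Let $I'=[N-p+1,N]$. Since $N\ge4p$, at least $n$ stages separate $I$ from $I'$. By \eqref{lagrange}, the space $\sigma_{I'}(V_{I'}^0)$ is the annihilator of the weight parts of $K_{I'}=K(z)$. Since $K(z)\subseteq K_I$, the vector $\sigma_I(w)$ lies in this annihilator. So there is $\tilde w\in V_{I'}^0$ with $\sigma_{I'}(\tilde w)=-\sigma_I(w)$. After extension by zero, $w+\tilde w\in Y_{[0,N]}$.

Extend $v$ backward to stage $0$. Extend it forward by steering its state to zero within $n$ stages and keeping it there. It then vanishes on $I'$. Lemma~\ref{l3}(c) gives $0=Q^\theta_{[0,N]}(v,w+\tilde w)=Q_I^\theta(v,w)$, as claimed.

\medskip\noindent\emph{Step 2: the stage Hessians telescope.} For $0\le k\le p+1$ and $a\in\R^n$, let $v^{k,a}$ be the variation on $[k,k+n-1]$ that steers $a$ to zero with the least input norm. It is linear in $a$ and analytic in $z$. Define symmetric matrices $P_k(z)$, analytic in $z$, by
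\[
a'P_ka=Q^\theta_{[k,k+n-1]}(v^{k,a},v^{k,a}).
\]
For $k\le p$, compare two variations on $[k,k+n]$. The first is $v^{k,a}$ followed by a zero stage. The second is $\col\{a,c\}$ followed by $v^{k+1,\,A_ka+B_kc}$, for an arbitrary $c\in\R^m$. Their difference lies in $V^0_{[k,k+n]}$, so their quadratic values agree by \eqref{flat}. Since $a$ and $c$ are arbitrary,
\begin{equation}\label{tele}
Q_k^\theta=\diag(P_k,0)-Df_k'P_{k+1}Df_k,\qquad 0\le k\le p .
\end{equation}

\medskip\noindent\emph{Proof of (a).} Put $\dot\mu_k=\delta\mu_k-P_k\delta x_k$ for $0\le k\le p+1$. Substituting \eqref{tele} into \eqref{diff} gives
\[
D\phi_k'\,\delta\eta+Df_k'\,\dot\mu_{k+1}=\col\{\dot\mu_k,0\},\qquad 0\le k\le p .
\]
Extend $\dot\mu$ to the other stages by the costate recursion. Then $\dot\theta=(\delta\eta,(\dot\mu_k))$ belongs to $K_{[0,p]}=K(z)$ and is linear in $\delta z$.

\medskip\noindent\emph{Proof of (b).} If $\delta x_k=0$ and $\delta u_k=0$, then $\delta x_{k+1}=0$, so $\dot\mu_{k+1}=\delta\mu_{k+1}$. Also, $\delta$ annihilates all derivatives of $f$ and $\phi$ at stage $k$. Differentiating \eqref{tele} therefore gives
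\[
Q_k^{\dot\theta}=\diag(\delta P_k,0)-Df_k'\,\delta P_{k+1}\,Df_k .
\]
Multiply on the left by $[\,0\ \ \mathrm I_m\,]$ and on the right by $E_k$. The first term vanishes, and so does the second because $Df_kE_k=0$. Thus $\Gamma_k^{\dot\theta}=0$.

\medskip\noindent\emph{Proof of (c).} If $\eta$ is constant, then $\dot\theta$ has zero weight part, so $\dot\theta=0$ by controllability. Thus $\delta\mu_k=P_k\delta x_k$ for every $\delta z$. In the coordinates $(\omega,x_k,\lambda_k)$, this says that locally $\mu_k=g_k(x_k)$ for analytic maps $g_k$, $0\le k\le p+1$.

Since $\rho(1)=m$, Lemma~\ref{l2} gives $W_{[k,k]}=V_{[k,k]}$, so $z\mapsto(x_k,u_k)$ is a submersion. Consequently, for $0\le k\le n$,
\[
\nabla h\big(x,u;\eta,g_{k+1}(f(x,u))\big)=\col\{g_k(x),0\}
\]
for all $(x,u)$ near stage $k$ of a reference extremal. Here the gradient is taken with the costate argument held fixed. Every feasible trajectory on $[0,n]$ close to the reference one therefore has zero residuals for $\eta$, with costates $g_k(x_k)$.

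For a feasible trajectory with $s$ stages, let $\mathcal D_s$ be the Jacobian of
\[
\col\Big\{x_s,\ \sum_{k=0}^{s-1}\eta'\phi(x_k,u_k)\Big\}
\]
with respect to $u_0,\dots,u_{s-1}$. It is analytic in $(x_0,u_0,\dots,u_{s-1})\in\R^{n+ms}$. It has rank $n+1$ exactly when the trajectory is controllable and $\eta'\sigma_{[0,s-1]}$ does not vanish on $V^0_{[0,s-1]}$. So $\eta$ is null if and only if $\rank\mathcal D_s\le n$ everywhere, for every $s$. By analyticity it suffices to check this on one nonempty open set for each $s$. The previous paragraph and \eqref{lagrange} do so for $s=n+1$.

For $s>n+1$, use the feasible trajectories close to the equilibrium. Their $A_k$ are invertible, and all their intervals of $n$ stages are controllable. By the case $s=n+1$ and \eqref{lagrange}, every interval of $n+1$ stages carries costates with zero residuals for $\eta$. Two consecutive such intervals share $n$ stages, on which these costates are unique by controllability. They therefore join into one sequence on the whole trajectory, and $\rank\mathcal D_s\le n$. For $s\le n$, restrict such a sequence to the first $s$ stages. Hence $\eta\in\Nul$. \qed

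\end{document}
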